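# The Price of a Plan: About $n/D$ Bits Suffice to Decode Any Distribution on $n$ Bits in $D$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A masked diffusion decoder draws the tokens of a round independently, and some distributions force it to spend nearly one round per token. A latent plan removes this obstacle, trivially so if the plan is the whole output. We ask how short the plan can be. For every distribution on $n$ bits and every $2\le D\le n$, we construct a decoder that samples exactly in $D$ rounds from a plan carrying $O(n\log^6D/D)$ nats of information about the output. At fixed total variation error, the plan can be a uniformly random string whose length has this order. The order $n/D$ is necessary, for $D\le n/16$ in the exact case and for $D\le\sqrt n/32$ in the approximate case. Over $q$ symbols we obtain the upper bound $\widetilde O(n\sqrt{q/D})$. It follows that mean-field approximation with a constant number of rounds recovers the free energy per site of every Hamiltonian to any fixed accuracy. For broadcast trees below the reconstruction threshold we determine the optimal plan length up to logarithmic factors. It is $nD^{-1/\alpha}$, where $\alpha<1/2$ is the depth exponent without a plan, so the latent tree is not the best plan.

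## 1 Introduction

A masked diffusion model fills in a sequence over several rounds. Tokens that share a round are drawn independently given the earlier ones, so a decoder with few rounds cannot express every dependence. The restriction can be severe: some distributions on $n$ bits need $\Theta(n/\log n)$ rounds at constant forward Kullback–Leibler (KL) error (Wen et al., 2026a). Several recent decoders therefore draw a plan or latent code and condition the tokens on it (Hayakawa et al., 2025; Israel et al., 2025; Xie et al., 2026). How long must a plan be to make $D$ rounds enough?

Wen et al. (2026b) study this question for the leaves of a broadcast tree, with the upper levels of the tree as the plan. That plan works because its nodes separate the leaves into independent groups. A general distribution has no such separators, and it is not clear that any plan much shorter than the output can help. Even on a tree, the latent nodes need not be the best plan.

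We allow every distribution $P$ on $[q]^n$ and every plan. A plan is a random variable $W$ drawn before the tokens. It may influence which positions share a round and the law of each token. We measure it in two ways. The *plan information* $\Gamma_D(P)$ is the least mutual information between plan and output that permits exact sampling in $D$ rounds. The *plan length* $s_D(P,\varepsilon)$ is the fewest plan bits that permit total variation error $\varepsilon$. We prove three results.

- *Every distribution has a short plan.* For binary tokens, the worst-case plan has size $n/D$ up to a factor $\log^6D$ (Theorems 6 and 7). Over any fixed alphabet, a plan that is a fixed fraction of the output length allows a number of rounds independent of $n$.
- *Decoding error can be exchanged for plan information.* Suppose that the conditional probabilities are bounded below and that a decoder without a plan has forward KL error $K$. Then a plan with information $O(K+1)$ gives exact samples, at the cost of a factor $O(\log^4n)$ in the rounds (Theorem 9). On broadcast trees below the reconstruction threshold, no plan does better by more than logarithmic factors (Theorem 10).
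- *Mean field with few rounds is universal.* Every Gibbs measure on $\{0,1\}^n$, with or without hard constraints, is within reverse KL divergence $O(n\log^6D/D)$ of a $D$-round decoder without a plan (Corollary 8).

| Target | Upper bound on $\Gamma_D$ | Lower bound | Source |
|---|---|---|---|
| worst case, $q=2$ | $n\log^6D/D$ | $\Gamma_D\gtrsim n/D$ for $D\le n/16$; $s_D\gtrsim n/D$ for $D\le\sqrt n/32$ | Theorems 6, 7 |
| worst case, any $q$ | $n\sqrt{q/D}\,\log^3(qD)$ | $\Gamma_D\ge n\log(q/(eD))$ if $q$ divides $n$ | Theorems 6, 7 |
| broadcast tree, $b\theta^2<1$ | $1+n(\log^4n/D)^{1/\alpha}$ | $s_D\ge c\,nD^{-1/\alpha}-C$ | Theorem 10 |

*Table 1: Plan size for $D$ rounds. Upper bounds omit constants and transfer to $s_D$ by Proposition 4. Lower bounds on $s_D$ hold at error $1/2$.*

Section 2 defines decoders and plans. Section 3 shows how a plan can make one round exact. Section 4 treats arbitrary distributions, Section 5 treats individual targets and broadcast trees, and Section 6 lists what remains open. The appendices contain the proofs.

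### 1.1 Related Work

We discuss depth bounds, decoders with latent variables, and mixtures of product measures, and then the origins of our tools.

Wen et al. (2026a) introduce serial depth. The one-hot and permutation targets in our lower bounds are among their examples. Wen et al. (2026b) is the closest earlier work. It determines the depth of broadcast trees below the threshold, without a plan and with the upper levels as the plan. Uniformly random batches have forward KL error $O(n\log q/D)$ on every target (Li and Cai, 2025; Lavenant and Zanella, 2025; Chen et al., 2026). For $D\ll n$ that bound allows almost every output to lie outside the support. Li et al. (2026) and Wu (2026) give targets on which a mixture of schedules beats its components. Li et al. also ask how small a library of schedules can be in general. We answer the version of that question in which each member of the library has its own token laws. Anari et al. (2026) sample any target in $\widetilde O(\sqrt n)$ rounds in a different model, with many queries per round and rejection of drafts.

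Hayakawa et al. (2025) and Xie et al. (2026) use mixtures of factorized denoisers to express dependence within a round. Jiang et al. (2026) simulate sampling circuits with diffusion language models that have additional working tokens. Their resources depend on the circuit, whereas our worst-case bounds depend only on $n$, $q$ and $D$.

The quantity $\Gamma_1$ is the multivariate form of the common information of Wyner (1975), and it can be linear in $n$. Approximation by products or by mixtures of near-products is known under structural hypotheses. These include low gradient complexity (Chatterjee and Dembo, 2016; Eldan, 2018), a small interaction norm (Jain et al., 2018), and small dual total correlation (Austin, 2018). With several rounds we need no hypothesis, and the decomposition is exact.

The selection procedure in Lemma 5 is modeled on inductive proofs of the Sauer–Shelah lemma (Pajor, 1985; Anstee et al., 2002). Its analysis uses the conservation law for directed information (Massey and Massey, 2005). The telescoping of entropies over rounds comes from the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Proposition 4 is the standard soft-covering argument (Wyner, 1975; Cuff, 2013).

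## 2 Decoders and Plans

This section fixes the notation and defines the two measures of plan size.

### 2.1 Notation and Preliminaries

Logarithms are natural, $q\ge2$, and $h_2$ is the binary entropy. We write $\mathcal L(A\mid B)$ for a conditional law. A *$\tau$-sample* of a set contains each element independently with probability $\tau$. Constants $c,C>0$ are absolute unless stated otherwise and may change from line to line.

For a fixed measure $\lambda$ of mass at most one,
$$
\mathbb E\,\mathrm{KL}\big(\mathcal L(A\mid B,B')\,\|\,\lambda\big)=\mathbb E\,\mathrm{KL}\big(\mathcal L(A\mid B')\,\|\,\lambda\big)+I(A;B\mid B').\tag{1}
$$
Both terms on the right are nonnegative, so the left side bounds each of them.

### 2.2 Plan Information and Plan Length

**Definition 1 (Decoder).** A *$D$-round decoder* starts with all positions masked. In each round it chooses a possibly empty batch of masked positions and a law on $[q]$ for each of them. These choices are functions of the values generated so far. It then draws the tokens of the batch independently from their laws. Tokens are never revised, and none is masked after round $D$. We write $\mathcal Q_D$ for the set of output laws.

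These are the deterministic value-adaptive rules with learned conditionals of Wen et al. (2026b). A plan selects one such decoder.

**Definition 2 (Size of a plan).** The *plan information* is
$$
\Gamma_D(P)=\inf\big\{I(W;X):\ X\sim P,\ \ \mathcal L(X\mid W=w)\in\mathcal Q_D\text{ for all }w\big\},
$$
where $W$ takes finitely many values. The *plan length* $s_D(P,\varepsilon)$ is the least integer $s\ge0$ such that some mixture of at most $2^s$ members of $\mathcal Q_D$ is within total variation distance $\varepsilon$ of $P$.

The choice $W=X$ gives $\Gamma_D(P)\le n\log q$. The token laws in the first definition are the exact conditionals of the joint law of $(W,X)$. The definitions place no limit on the computation needed to evaluate them.

## 3 The Cost of a Plan

This section reduces the design of a plan to the design of a single round, and then gives that round.

### 3.1 Transcripts and Short Plans

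It is easier to draw the output $X\sim P$ first and then describe it. A *$D$-round transcript* is a sequence
$$
\mathcal H_D=(W_1,X_{S_1},\dots,W_D,X_{S_D}),
$$
where the *messages* $W_i$ are finite random variables jointly distributed with $X$. The sets $S_i$ partition $[n]$. We require that $(\mathcal H_{i-1},W_i)$ determines $S_i$, and that given $(\mathcal H_{i-1},W_i)$ the coordinates of $X_{S_i}$ are independent. The *cost* of $W_i$ is $I(W_i;X\mid\mathcal H_{i-1})$.

**Proposition 3 (Costs add).** The plan information $\Gamma_D(P)$ is at most the total cost of any $D$-round transcript.

Messages may be long, since only their dependence on $X$ is charged. The next statement converts that dependence into a length.

**Proposition 4 (Soft covering).** For $0<\varepsilon\le1/2$, we have $s_D(P,\varepsilon)\le C(\Gamma_D(P)+1)/\varepsilon$. The bound is attained by a uniformly random plan.

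A uniformly random plan can itself be generated in one round, as a string of scratch tokens.

### 3.2 Making One Round Exact

The tokens of a small random set are weakly dependent on average. The following lemma finds a subset of them that is exactly independent, by letting the subset depend slightly on $X$.

**Lemma 5 (Exact round).** Let $X$ be a random element of $[q]^n$, and let $G\subseteq[n]$. Let $0<\zeta\le\delta\le1/2$ and $\tau>0$ satisfy
$$
\sigma:=960\,\ell\tau/\delta\le1,\qquad\text{where }\ell=\log(q/\zeta).
$$
For $j\in G$, let $\pi_j$ be a law whose support contains that of $X_j$ and whose nonzero probabilities are at least $\delta$. Then there is a message $W$ with the following properties.

(a) $W$ determines sets $S\subseteq V\subseteq G$. Given $W$, the coordinates of $X_S$ are independent.

(b) $(W,X_S)$ determines a set $U\subseteq S$. The pairs $(\mathbf 1_{j\in U},\mathbf 1_{j\in V})$, $j\in G$, are i.i.d. with mean $(\tau,4\tau)$ and are jointly independent of $X$.

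(c) If $T$ is a $\sigma$-sample of $G$ independent of $X$, then
$$
I(W;X)\le C\ell\tau\sum_{j\in G}(e_j+\zeta),\qquad e_j=\mathbb E\,\mathrm{KL}\big(\mathcal L(X_j\mid T\setminus j,X_{T\setminus j})\,\|\,\pi_j\big).
$$

The construction visits candidate tokens from last to first. Let $a$ be the law of a token given the earlier tokens and the decisions already made. Selecting the token with probability proportional to $\pi_j/a$ gives it the law $\pi_j$. All subsequent decisions look only at earlier tokens, so they do not disturb this law. The decisions do leak information about earlier tokens, which makes those tokens harder to correct. A small selection rate keeps this feedback below a factor of two.

Two further steps are needed. First, we resample the tokens outside $V$. This erases most of the leaked information and leaves the factor $\tau$ in (c) in place of $\sigma$. Second, a selection that hides dependence might reveal nothing about the remaining tokens, and the same cost would then recur in every round. We add cheap random marks from which an unbiased sample $U$ can be recovered. Property (b) then guarantees progress. Appendix B gives the proof.

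## 4 Arbitrary Distributions

This section gives the worst-case relation between plan size and rounds, and its consequence for variational approximation.

### 4.1 Plan Size against Rounds

**Theorem 6 (Every distribution has a short plan).** Let $D\ge2$.

(i) Every distribution $P$ on $\{0,1\}^n$ satisfies
$$
\Gamma_D(P)\le\frac{Cn\log^6D}{D}.
$$

(ii) Every distribution $P$ on $[q]^n$ satisfies $\Gamma_D(P)\le Cn\sqrt{q/D}\,\log^3(qD)$.

The proof applies Lemma 5 repeatedly. The term $e_j$ measures what a $\sigma$-sample reveals about token $j$. By (b), the transcript acquires such a sample within $O(\ell/\delta)$ further steps, so the terms $e_j$ telescope against the entropy of the token. A bit whose rarer value has probability about $\delta$ has entropy $O(\delta\ell)$. This cancels the factor $1/\delta$ and gives the sharp order in (i). The details are in Appendix C.

**Theorem 7 (Lower bounds).**

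(i) Let $1\le D\le n/16$ and $m=\lfloor n/(16D)\rfloor$. There is a distribution $P$ on $\{0,1\}^n$ with $\Gamma_D(P)\ge m\log16$. If $D\le\sqrt n/32$, it also has $s_D(P,1/2)\ge m-2$.

(ii) If $q$ divides $n$, there is a distribution $P$ on $[q]^n$ with $\Gamma_D(P)\ge n\log(q/(eD))$ for all $D$.

Part (i) shows that Theorem 6(i) is tight up to the logarithmic factor. Part (ii) and Theorem 6(ii) show that plans of size $\eta n$, for fixed small $\eta$, become possible at $D=\widetilde\Theta(q)$.

Suppose that plan bits are charged one sequential step each, as for an autoregressive planner. At fixed error, every distribution on $n$ bits can then be sampled in $O(\sqrt n\log^3n)$ steps in total. Theorem 7 with $D=\lfloor\sqrt n/32\rfloor$ shows that $\Omega(\sqrt n)$ steps can be necessary.

### 4.2 Mean Field with Several Rounds

**Corollary 8.** For every $D\ge2$ and every $F:\{0,1\}^n\to[-\infty,\infty)$ that is finite somewhere,
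$$
0\le\log\sum_xe^{F(x)}-\sup_{\nu\in\mathcal Q_D}\big(\mathbb E_\nu F+H(\nu)\big)\le\frac{Cn\log^6D}{D}.
$$

Indeed, the middle expression is $\inf_{\nu\in\mathcal Q_D}\mathrm{KL}(\nu\,\|\,P)$ for $P\propto e^F$. It is at most $\Gamma_D(P)$, because $I(W;X)=\mathbb E\,\mathrm{KL}(\mathcal L(X\mid W)\,\|\,P)$.

With $D=1$ the supremum is the usual mean-field approximation, whose error can be linear in $n$. As a special case of the corollary, every nonempty $\mathcal C\subseteq\{0,1\}^n$ has a $D$-round decoder that outputs only members of $\mathcal C$ and has entropy at least $\log|\mathcal C|-Cn\log^6D/D$.

## 5 Plans for a Given Target

Many targets need far less than the worst-case plan. This section bounds the plan by the error of a decoder without one, and shows that the bound is sharp on broadcast trees.

### 5.1 Exchanging Error for Information

**Theorem 9.** Let $n\ge2$, and suppose that $P(X_j=v\mid X_{[n]\setminus j})\ge\gamma>0$ for all $j$ and $v$. If some $\nu\in\mathcal Q_D$ has $\mathrm{KL}(P\,\|\,\nu)\le K$, then
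$$
\Gamma_{D'}(P)\le C_\gamma(K+1)\qquad\text{for all }D'\ge C_\gamma D\log^4n,
$$
where $C_\gamma$ depends only on $\gamma$.

### 5.2 Broadcast Trees

Take the complete $b$-ary tree with $n=b^h$ leaves, where $b\ge2$ and $h\ge1$. The root has a uniform spin in $\{\pm1\}$. Every other node $v$ has a spin $Z_v$ that agrees with the spin of its parent with probability $(1+\theta)/2$, independently, where $0<\theta<1$. Let $P$ be the law of the leaves, and put $\alpha=\log b/(4\log(1/\theta))$.

**Theorem 10 (Optimal plans on trees).** If $b\theta^2<1$, there are $c,C>0$ depending only on $(b,\theta)$ such that, for all $h,D\ge1$ and $0<\varepsilon\le1/2$,
$$
c\,nD^{-1/\alpha}-C\ \le\ s_D(P,\varepsilon)\ \le\ \frac C\varepsilon\Big(1+n\Big(\frac{\log^4n}{D}\Big)^{1/\alpha}\Big).
$$

At fixed error, the best plan of $s$ bits thus gives about $(n/s)^\alpha$ rounds. By comparison, Wen et al. (2026b) show that a plan consisting of the top $s$ nodes needs at least of order $\min\{n/s,n^\alpha\}$ rounds at fixed forward KL error. For $b=2$, $\theta=1/2$ and $s=\sqrt n$, that plan leaves the depth at $n^{1/4}$, while the best plan gives $n^{1/8}$ up to logarithmic factors.

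The lower bound holds in total variation and for arbitrary token laws. It also covers randomized schedules that use at most $s$ random bits. For each decoder, we build a statistic that distinguishes its output from $P$ with exponentially small error. A union bound then handles all $2^s$ plans at once (Appendix F).

## 6 Conclusion

A short plan does not require a hidden hierarchy. For every distribution on $n$ bits, a plan of about $n/D$ bits makes $D$ rounds enough, and this order cannot be improved in the ranges of Theorem 7. Our plans work by selecting which tokens share a round. On broadcast trees this is polynomially more economical than writing down the latent nodes.

Several questions remain. The upper bounds concern what decoders can represent, and we do not show that the plans can be computed or learned efficiently. For $q\ge3$ there is a gap between the rates $D^{-1}$ and $D^{-1/2}$. We do not know whether the worst-case plan length remains of order $n/D$ for $D\gg\sqrt n$.

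## Appendix A. Transcripts and Soft Covering

**Proof of Proposition 3.** For each $i$ and each possible value of $\mathcal H_{i-1}$, draw an independent sample from $\mathcal L(W_i\mid\mathcal H_{i-1})$. Let the plan $W$ be the table of these samples. In round $i$ the decoder reads $W_i$ from the table and draws $X_{S_i}$ from its conditional law, which is a product. Given the table, this is a decoder in the sense of Definition 1. Averaged over the table, it reproduces the law of the transcript, so its output has law $P$.

Given the table, the output and the trajectory determine each other. Hence $H(X\mid W)=\sum_iH(X_{S_i}\mid\mathcal H_{i-1},W_i)$. The chain rule also gives
$$
H(X)=I(X;\mathcal H_D)=\sum_i\big[I(W_i;X\mid\mathcal H_{i-1})+H(X_{S_i}\mid\mathcal H_{i-1},W_i)\big].
$$
Subtracting shows that $I(W;X)$ is the total cost. ∎

**Proof of Proposition 4.** Take a plan $W$ as in Definition 2, with $I=I(W;X)$ and $\nu_w=\mathcal L(X\mid W=w)$. The variable $\imath=\log(\nu_W(X)/P(X))$ has mean $I$, and its negative part has mean at most $1$. So $\Pr(\imath>u)\le\varepsilon/2$ for $u=2(I+1)/\varepsilon$.

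Let $Q$ be the average of $2^s$ independent copies of $\nu_W$, and put $\nu'_w(x)=\nu_w(x)\mathbf 1\{\nu_w(x)\le e^uP(x)\}$. Then $\mathbb E\,\nu'_W(x)^2\le e^uP(x)^2$, and $\nu_W-\nu'_W$ has expected mass $\Pr(\imath>u)$. Bounding the truncated part by its standard deviation gives
$$
\mathbb E\,\mathrm{TV}(Q,P)\le\tfrac12\sqrt{e^u2^{-s}}+\varepsilon/2 .
$$
This is at most $\varepsilon$ once $2^s\ge e^u/\varepsilon^2$. ∎

## Appendix B. The Exact Round

This appendix proves Lemma 5. Put $\kappa=\delta/(240\ell)$, so that $\kappa\sigma=4\tau$. We use $\ell\ge\log(2q)>1$ and $\ell\ge\log(1/\delta)$.

### B.1 The Instruction for One Token

Let $\pi$ be one of the laws $\pi_j$, and restrict the alphabet to its support. For a law $a$ on this alphabet, put
$$
r(v)=a(v)/\pi(v),\qquad B=\{v:|r(v)-1|>1/2\},\qquad d=\mathrm{KL}(a\,\|\,\pi).
$$
The function $\varphi(r)=r\log r-r+1$ satisfies $(\sqrt r-1)^2\le\varphi(r)\le(r-1)^2$, and $d=\sum_v\pi(v)\varphi(r(v))$. Moreover, $(\sqrt r-1)^2$ is at least $\max\{1,r\}/30$ when $|r-1|>1/2$, and at least $(r-1)^2/5$ otherwise. Hence
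$$
\sum_{v\in B}\max\{a(v),\pi(v)\}+\sum_{v\notin B}\pi(v)(r(v)-1)^2\le30d.\tag{2}
$$

Given $a$ and a value $y$, we draw an *instruction*. With probability $1-\kappa$ it is blank. Otherwise it consists of the set $B$, an action, and bits $\xi(v)$, one for each symbol.

- If $y\in B$, the action is "write $y$".
- If $y\notin B$, the action is "draw" with probability $1/(2r(y))$ and "wait" otherwise.
- The bits are independent of each other and of the action. The bit $\xi(v)$ has mean $1/4$ for $v\in B$ and mean $r(v)/2$ for $v\notin B$.

The token is *selected* if the action is write or draw. It is *marked* if it is selected and $\xi(y)=1$. For $y\sim a$, let $\Lambda_a$ be the law of the instruction, and let $k$ be the conditional law of $y$ given the instruction.

**Lemma 11.**

(i) For all $a$ and $y$, the instruction is nonblank with probability $\kappa$, and the token is marked with probability $\kappa/4$.

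(ii) For a selected token, $k$ is determined by $\pi$ and the instruction, without knowledge of $a$.

(iii) There is a measure $\Lambda$ of mass at most one such that $\mathrm{KL}(\Lambda_a\,\|\,\Lambda)\le d/2+2\kappa\zeta$ for all $a$.

(iv) $\mathbb E[\mathbf 1_{\rm nonblank}\,\mathrm{KL}(k\,\|\,\pi)]\le C\kappa\ell d$.

**Proof.** (i) Given a nonblank instruction, the marking probability is $1/4$ for $y\in B$. For $y\notin B$ it is $\frac1{2r(y)}\cdot\frac{r(y)}2=\frac14$.

(ii) The law of the bits does not depend on $y$, so they do not affect $k$. After "write $y$", $k$ is a point mass. After "draw", $k(v)$ is proportional to $a(v)/(2r(v))=\pi(v)/2$ on $B^c$, so $k=\pi(\cdot\mid B^c)$.

(iii) Define a measure $\lambda$ on nonblank instructions, with independent fair bits. For $B=\emptyset$, give mass $(1-\zeta)/2$ to each of draw and wait. For $B\ne\emptyset$, give mass $\zeta(2q)^{-|B|-1}$ to each of the at most $2q$ actions. The total mass is at most one, because $(1+1/(2q))^q-1<1$. Let $\Lambda$ give mass $1-\kappa$ to the blank and equal $\kappa\lambda$ elsewhere.

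Condition on a nonblank instruction and compare its law with $\lambda$. By the $\chi^2$ bound, the bits contribute at most $|B|/4+\sum_{v\notin B}(r(v)-1)^2$ to the divergence. If $B=\emptyset$, draw and wait each have probability $1/2$, and they contribute $-\log(1-\zeta)\le2\zeta$. If $B\ne\emptyset$, the set and the action contribute at most $\log(1/\zeta)+(|B|+1)\log(2q)\le3\ell|B|$. By (2) and $\pi\ge\delta$,
$$
\mathrm{KL}(\Lambda_a\,\|\,\Lambda)\le\kappa\Big(2\zeta+4\ell|B|+\sum_{v\notin B}(r(v)-1)^2\Big)\le2\kappa\zeta+\frac{120\kappa\ell}{\delta}\,d=2\kappa\zeta+\frac d2 .
$$

(iv) Condition again on a nonblank instruction. Writing contributes $\sum_{v\in B}a(v)\log(1/\pi(v))\le\ell\,a(B)$. Drawing contributes $\frac12\pi(B^c)\log(1/\pi(B^c))\le\pi(B)/2$.

The probability of waiting with value $v$ is $u(v)=a(v)-\pi(v)/2$ on $B^c$ and $u(v)=0$ on $B$. Let $\bar u=\sum_vu(v)$. Since $\bar u\log(1/(2\bar u))\le1/2-\bar u$, waiting contributes
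$$
\sum_vu(v)\log\frac{u(v)}{\bar u\,\pi(v)}\le\frac12\sum_v\pi(v)\,\varphi\Big(\frac{2u(v)}{\pi(v)}\Big)\le\frac{\pi(B)}2+2\sum_{v\notin B}\pi(v)(r(v)-1)^2 .
$$
By (2), the three contributions sum to at most $C\ell d$. ∎

### B.2 Proof of Lemma 5

Let $\mu$ be the law of $X$. We first fix $T\subseteq G$ and label it $1,\dots,m$. Write $\pi_T=\bigotimes_{j\in T}\pi_j$ and $K_T=\mathrm{KL}(\mu_T\,\|\,\pi_T)$.

*Backward selection.* Draw $Y\sim\mu_T$. For $j=m,\dots,1$, put
$$
a_j=\mathcal L(Y_j\mid Y_{<j},W_{>j}),
$$
and draw the instruction $W_j$ for $(\pi_j,a_j,Y_j)$ with fresh randomness. This is well defined, because the joint law of $(Y,W_{>j})$ has already been constructed. Let $W=(W_1,\dots,W_m)$. Let $V$, $S$ and $U$ be the sets of nonblank, selected and marked tokens.

The instructions $W_{<j}$ are generated from $(Y_{<j},W_{\ge j})$ and fresh randomness. Therefore
$$
\mathcal L(Y_j\mid Y_{<j},W)=\mathcal L(Y_j\mid Y_{<j},W_{\ge j})=k_j,\tag{3}
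$$
where $k_j$ is the law $k$ of Appendix B.1. For $j\in S$ it depends only on $W_j$, by Lemma 11(ii). So the coordinates of $Y_S$ are independent given $W$.

By Lemma 11(i), the conditional law of $(\mathbf 1_{j\in U},\mathbf 1_{j\in V})$ given $(Y,W_{>j})$ is constant. The pairs with larger index are functions of $(Y,W_{>j})$. Hence the pairs are i.i.d. with mean $(\kappa/4,\kappa)$ and are independent of $Y$.

*Feedback.* Let $\Sigma=\sum_j\mathbb E\,\mathrm{KL}(a_j\,\|\,\pi_j)$, which is finite. By (1) and the chain rule,
$$
\begin{aligned}
\Sigma-K_T&=\sum_jI(Y_j;W_{>j}\mid Y_{<j})\\
&=\sum_{j<i}I(Y_j;W_i\mid Y_{<j},W_{>i})=\sum_iI(Y_{<i};W_i\mid W_{>i}).
\end{aligned}
$$
Given $(Y_{<i},W_{>i})$, the instruction $W_i$ has law $\Lambda_{a_i}$. By (1) and Lemma 11(iii), the last sum is at most $\Sigma/2+2\kappa\zeta m$. Thus
$$
\Sigma\le2K_T+4\kappa\zeta m.\tag{4}
$$

*Resampling.* Given $(Y,W)$, draw $X$ from $\mu$ conditioned on $X_V=Y_V$. Since $(U,V)$ is independent of $Y$, the vector $X$ has law $\mu$ and is independent of $(U,V)$. Also $X_S=Y_S$, so (a) holds and $(W,X_S)$ determines $U$.

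The set $V$ is a function of $W$ and is independent of $X$. Given $(V,X_V)$, the vector $X$ is independent of $W$. Hence
$$
\begin{aligned}
I(W;X)=I(W;Y_V\mid V)&\le\mathbb E\,\mathrm{KL}\big(\mathcal L(Y_V\mid W)\,\|\,\pi_V\big)\\
&\le\sum_j\mathbb E\big[\mathbf 1_{j\in V}\,\mathrm{KL}(k_j\,\|\,\pi_j)\big]\le C\kappa\ell\,\Sigma .
\end{aligned}\tag{5}
$$
The first inequality is (1). For the second, expand by the chain rule, enlarge each conditioning to all of $Y_{<j}$ by (1), and apply (3). The third is Lemma 11(iv).

*Averaging.* Now let $T$ be a $\sigma$-sample of $G$, and include it in $W$. The vector $X$ has law $\mu$ for each $T$, so it is independent of $(T,U,V)$. Since $\kappa\sigma=4\tau$, this gives (b). The chain rule and (1) give $\mathbb EK_T\le\sigma\sum_je_j$, and $\mathbb E|T|=\sigma|G|$. Averaging (4) and (5) proves (c). ∎

## Appendix C. Arbitrary Distributions

This appendix proves Theorem 6. Let $\zeta=\tau$, $\ell=\log(q/\tau)$ and $N=\lceil\ell/\tau\rceil$. We choose $\tau\in(0,1/2]$ and $\delta_0$ at the end, subject to
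$$
1920\,\ell\tau\le\delta_0\le1/2.\tag{6}
$$

### C.1 The Transcript

Each step $t=0,\dots,N-1$ has two parts.

*Cleaning.* While some event $\{X_j=v\}$ has probability in $(0,\delta_0)$ given the transcript, disclose whether the first such event holds. The disclosures form part of the next message and use no round. Let $\mathcal F_t$ be the transcript after cleaning, and put
$$
\pi_j^t=\mathcal L(X_j\mid\mathcal F_t),\qquad\eta_j^t=H(\pi_j^t).
$$
Call $j$ *live* if $\eta_j^t>0$. A live token has not been generated.

*Rounds.* Divide the live tokens into classes, each with a floor $\delta$.

- For Theorem 6(ii) there is one class, with $\delta=\delta_0$.
- For Theorem 6(i), $\delta_0$ is a power of two. For each $\delta\in\{\delta_0,2\delta_0,\dots,1/2\}$ there is a class of the tokens with $\min_v\pi_j^t(v)\in[\delta,2\delta)$.

For each class $G$ in turn, apply Lemma 5 to the law of $X$ given the current transcript, with reference laws $\pi_j^t$. Append $(W,X_S)$ as one round. By (6), $\sigma\le1/2$ in every class.

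After step $N-1$, one last message discloses $X$, and one last round generates the remaining tokens. For $t\ge N$, let $\mathcal F_t$ be the complete transcript and let $\eta_j^t=0$.

For each token that is not live in step $t$, we add to the message an independent pair $(\mathbf 1_{j\in U},\mathbf 1_{j\in V})$ with the law in Lemma 5(b). This costs nothing, and the value of such a token is already known. Let $U_t$ and $V_t$ be the resulting subsets of $[n]$. Then:

> (★) Given $(X,\mathcal F_t)$, the pairs $(\mathbf 1_{j\in U_t},\mathbf 1_{j\in V_t})$, $j\in[n]$, are i.i.d. with mean $(\tau,4\tau)$. The transcript $\mathcal F_{t+1}$ determines $U_t$, $V_t$ and $X_{U_t}$.

### C.2 The Cost

Each of the $nq$ events $\{X_j=v\}$ is disclosed at most once, so cleaning costs at most $nq\,h_2(\delta_0)\le2nq\delta_0\ell$. A token lies in none of the sets $U_t$ with probability at most $e^{-\ell}=\tau/q$, so the last message costs at most $n\tau$. The terms $\zeta$ in Lemma 5(c) sum to at most $C\ell\tau Nn\zeta\le Cn\ell^2\tau$.

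It remains to bound the terms $e_j$. Fix a floor $\delta$ and its rate $\sigma$, and put
$$
\omega=1+\lceil2\sigma/\tau\rceil\le C\ell/\delta .
$$
Suppose that $j$ is in this class at step $t$. Let $\mathcal G$ be the transcript just before the round of the class, and let $e_j^t$ be the term $e_j$ of that round. Write $I_t$ for mutual information under the conditional law given $\mathcal F_t$. We claim that
$$
\mathbb E[e_j^t\mid\mathcal F_t]=I_t\big(X_j;\mathcal G,T\setminus j,X_{T\setminus j}\big)\le I_t(X_j;\mathcal F_{t+\omega})=\eta_j^t-\mathbb E[\eta_j^{t+\omega}\mid\mathcal F_t].\tag{7}
$$
Only the inequality needs proof, and it is immediate if $t+\omega\ge N$. Otherwise, by (★), the set $U_{t+1}\cup\dots\cup U_{t+\omega-1}$ is a sample of $[n]$ independent of $(X,\mathcal G)$. Its rate is at least $1-e^{-2\sigma}\ge\sigma$. Intersecting it with $G\setminus j$ and deleting elements independently gives a copy of $T\setminus j$. So $(\mathcal G,T\setminus j,X_{T\setminus j})$ can be simulated from $\mathcal F_{t+\omega}$, and data processing proves (7).

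Let $\bar\eta_\delta$ bound the entropy of every law in the class. Let $t_0$ be the first step at which $j$ is in the class, or $N$ if there is none. This is a stopping time, and $\eta_j^t$ is a nonnegative supermartingale. The right side of (7) is nonnegative for every $t$, so we may sum it over all $t\ge t_0$:
$$
\mathbb E\sum_{t:\ j\text{ in the class}}e_j^t\ \le\ \mathbb E\sum_{t\ge t_0}\big(\eta_j^t-\eta_j^{t+\omega}\big)=\mathbb E\sum_{i=0}^{\omega-1}\eta_j^{t_0+i}\le\omega\bar\eta_\delta .
$$
By Lemma 5(c), the total cost of the transcript is at most
$$
Cnq\delta_0\ell+Cn\ell^2\tau\Big(1+\sum_\delta\frac{\bar\eta_\delta}{\delta}\Big).\tag{8}
$$

### C.3 Choice of Parameters

**Proof of Theorem 6(i).** For bounded $D$, use $\Gamma_D\le n\log2$. For large $D$, take $\tau=5\log^2D/D$, so that $\ell\le\log D$. Let $\delta_0$ be the power of two in $[1920\ell\tau,3840\ell\tau)$. Then (6) holds. There are at most $2\ell$ classes, so the number of rounds is at most $2\ell N+1\le5\ell^2/\tau\le D$. We may take $\bar\eta_\delta\le C\delta\ell$, so (8) is at most $Cn\ell^4\tau\le Cn\log^6D/D$. Proposition 3 completes the proof. ∎

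**Proof of Theorem 6(ii).** Put $L=\log(qD)$, and let $C_0$ be a large constant. If $D\le C_0qL^2$, use $\Gamma_D\le n\log q$. Otherwise take $\tau=2L/D$ and $\delta_0=\ell\sqrt{\tau/q}$. Then $\ell\le L$, $q\tau\le2/C_0$ and $\delta_0^2\le2L^3e^{-L}$, so (6) holds. There are $N+1\le D$ rounds. With $\bar\eta_{\delta_0}=\log q\le\ell$, the bound (8) is at most $Cn\ell^2\sqrt{q\tau}\le CnL^3\sqrt{q/D}$. ∎

## Appendix D. Worst-Case Lower Bounds

**Proof of Theorem 7(i).** Form $m$ blocks of $16D$ positions. Call a string *valid* if it has exactly one $1$ in each block and is zero elsewhere. Let $P$ be uniform on the $(16D)^m$ valid strings.

Fix a decoder $\nu$. In each round, the *leader* of a block is the position of the block in the current batch with the largest probability of being $1$. Ties are broken by index. Following the decoder along a valid string, call a block *leading* if its $1$ is generated at a leader.

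A valid string is determined by the set of leading blocks, the round of the $1$ in each leading block, and the position of the $1$ in each other block. Indeed, these data let us replay the decoder round by round. So at most $D^m$ valid strings have all blocks leading. The set $A_\nu$ of valid strings with at least $m/2$ leading blocks satisfies
$$
P(A_\nu)\le2^m16^{-m/2}=2^{-m}.\tag{9}
$$

*Exact sampling.* Every component of an exact mixture outputs only valid strings. In any round, at most one position of a block can then have positive probability of being $1$. So all blocks are leading, and $H(\nu)\le m\log D$. Hence $\Gamma_D(P)\ge m\log(16D)-m\log D=m\log16$.

*Approximate sampling.* Consider one block in one round, with probabilities $p_1\ge p_2\ge\cdots$. Let $u$ be the probability of drawing exactly one $1$, away from the leader. Let $f$ be the probability of drawing at least two. Then $f\ge u^2/2$. This is clear if $p_1=1$. Otherwise put $o_i=p_i/(1-p_i)$ and $z=\prod_i(1-p_i)$. Since $o_1o_i\ge o_i^2$,
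$$
f\ge z\sum_{i<j}o_io_j\ge\frac z2\Big(\sum_{i\ge2}o_i\Big)^2=\frac{u^2}{2z}\ge\frac{u^2}2 .
$$
Give the outcome weight $1+\lambda$ in the first case, $0$ in the second, and $1$ otherwise. The expected weight is at most $1+\lambda u-u^2/2\le e^{\lambda^2/2}$. Blocks are conditionally independent within a round, so the product of all $mD$ weights has mean at most $e^{mD\lambda^2/2}$.

On a valid string outside $A_\nu$, the product is at least $(1+\lambda)^{m/2}\ge e^{\lambda m/4}$ for $0\le\lambda\le1$. With $\lambda=1/(4D)$, Markov's inequality shows that these strings have $\nu$-probability at most $e^{-m/(32D)}$. If $D\le\sqrt n/32$, then $m\ge64D$, and the bound is at most $e^{-2}$.

Let $Q$ be a mixture of $2^s$ decoders. Let $E$ be the set of valid strings that lie in none of their sets $A_\nu$. Then $Q(E)\le e^{-2}$, and $P(E)\ge1-2^{s-m}$ by (9). So $\mathrm{TV}(P,Q)\le1/2$ forces $s\ge m-2$. ∎

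**Proof of Theorem 7(ii).** Let $P$ consist of $n/q$ independent uniform permutations of $[q]$, so that $H(P)\ge n\log(q/e)$. Suppose that a decoder outputs only such strings and generates $k$ tokens of one block in a round. Their laws have disjoint supports, so their entropies sum to at most $k\log(q/k)$. The values of $k$ over the $D$ rounds sum to $q$. By concavity, the block contributes at most $q\log D$ on every trajectory. The decoder therefore has entropy at most $n\log D$, and the claim follows. ∎

## Appendix E. Exchanging Error for Information

This appendix proves Theorem 9. Constants may depend on $\gamma$, and $q\le1/\gamma$. We may assume that $n$ is large, since $n$ rounds sample exactly without a plan.

**Lemma 12.** Let $\mu$ be a law on $[q]^m$, $m\le n$, whose marginals satisfy $\rho_j(v)\ge\gamma$ for all $j$ and $v$. Let $K=\mathrm{KL}(\mu\,\|\,\bigotimes_j\rho_j)$. Then $\mu$ has a transcript with at most $C\log^4n$ rounds and cost at most $C(K+1/n)$.

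**Proof.** Take
$$
\delta=\gamma/2,\qquad\zeta=n^{-4},\qquad\ell=\log(q/\zeta),\qquad\tau=c_0/\ell^3,
$$
with a small constant $c_0$. Define $\sigma$ and $\omega\le C\ell$ as in Appendix C, and put $N=\lceil\ell/\tau\rceil+\omega$. We have $\sigma\le1/2$ and $4\tau\omega\le1/2$.

Call a token *open* until it is generated or disclosed. Run the construction of Appendix C.1 with one class, the open tokens, and with a different cleaning rule. While some open token has a symbol of conditional probability below $\delta$, disclose its value. Tokens that are not open receive independent pairs, so (★) still holds. Let $J$ be the total cost of the messages from Lemma 5.

*A budget.* Let $O$ be the current set of open tokens, and consider
$$
\Delta=\mathbb E\,\mathrm{KL}\big(\mathcal L(X_O\mid\text{transcript})\,\|\,\rho_O\big).
$$
Initially $\Delta=K$. By (1), a message from Lemma 5 raises $\Delta$ by at most its cost. By the chain rule, revealing a set of open tokens and removing it from $O$ lowers the divergence by that of the revealed set. For a disclosure, this decrease is at least $\gamma^2/2$ by Pinsker's inequality. So $\Delta\le K+J$ throughout, and the expected number of disclosures during cleaning is at most $2(K+J)/\gamma^2$.

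For $t<N$, define
$$
\Phi_t=\mathbb E\sum_{j\text{ not generated before step }t}\mathrm{KL}(\pi_j^t\,\|\,\rho_j).
$$
Open tokens contribute at most $\Delta$ in total, and each disclosed token contributes at most $\log(1/\gamma)$. Hence $\Phi_t\le C(K+J)$.

*Progress.* Put $e_j^t=0$ for tokens that are not open, and $e^t=\mathbb E\sum_je_j^t$. Let $t+\omega<N$, and let $E_j$ be the event that $j\notin V_t\cup\dots\cup V_{t+\omega-1}$. By (★), this event is independent of $(X,\mathcal F_t)$, is determined by $\mathcal F_{t+\omega}$, and has probability at least $1-4\tau\omega$. On $E_j$, the token is not generated in these steps. Conditioning on $E_j$ does not change the joint law of $X$, $\mathcal F_t$ and the sets $U_i\setminus j$ for $t\le i<t+\omega$. So (1) and the data processing argument for (7) give
$$
\mathbb E\big[\mathrm{KL}(\pi_j^{t+\omega}\,\|\,\rho_j)\mid\mathcal F_t,E_j\big]\ge\mathrm{KL}(\pi_j^t\,\|\,\rho_j)+e_j^t .
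$$
It follows that $\Phi_{t+\omega}\ge(1-4\tau\omega)(\Phi_t+e^t)$, and hence
$$
e^t\le\Phi_{t+\omega}-\Phi_t+8\tau\omega\,\Phi_{t+\omega}.
$$
Summing gives $\sum_{t<N-\omega}e^t\le\omega(1+8\tau N)\max_t\Phi_t\le C\ell^2(K+J)$. For $t\ge N-\omega$, a token is open with probability at most $e^{-\ell}$, so $e^t\le m\zeta$.

*Conclusion.* Lemma 5(c) now yields
$$
J\le C\ell\tau\big(\ell^2(K+J)+Nm\zeta\big)\le C_1c_0(K+J)+C/n,
$$
where $C_1$ does not depend on $c_0$. Since $J$ is finite, the choice $c_0\le1/(2C_1)$ gives $J\le K+C/n$. Each disclosure costs at most $\log q$, and the last message costs at most $m\zeta$. There are $N+1\le C\log^4n$ rounds. ∎

**Proof of Theorem 9.** Follow the batches of $\nu$ along $X\sim P$. Let $K_t$ be the divergence between the conditional law of batch $t$, given the earlier batches, and the product of its marginals. By the chain rule, $\mathrm{KL}(P\,\|\,\nu)$ equals $\mathbb E\sum_tK_t$ plus nonnegative terms for the errors in the token laws (Ben-Hamu et al., 2025). So $\mathbb E\sum_tK_t\le K$.

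The conditional marginals of each batch are at least $\gamma$. Replace each nonempty batch by the transcript of Lemma 12. Draw its messages using only the values of that batch and the earlier ones. Once the batch is complete, these messages give no further information about later tokens. The concatenation is therefore a transcript for $P$. It has at most $CD\log^4n$ rounds. There are at most $n$ nonempty batches, so its cost is at most $C(K+1)$. ∎

## Appendix F. Broadcast Trees

This appendix proves Theorem 10. Constants depend on $(b,\theta)$. Put $\beta=\sqrt{b\theta^2}<1$, and note that $\theta^{4d}=(b^d)^{-1/\alpha}$. Leaves have height zero. We use two results of Wen et al. (2026b, Appendices B.1 and B.2).

- **(T1)** For a node $v$ of height $k$, the conditional mean of $Z_v$ given all leaves below $v$ has second moment at most $2\beta^{2k}$.
- **(T2)** For $0\le d\le h$, consider the schedule that generates one leaf of each subtree of height $d$ per round, with exact conditionals. It has $b^d$ rounds and forward KL error at most $Cn\theta^{4d}$.

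### F.1 Upper Bound

Every conditional probability of a leaf is at least $\gamma=(1-\theta)/2$. Choose the largest $d\le h$ with $C_\gamma b^d\log^4n\le D$. By (T2) and Theorem 9, $\Gamma_D(P)\le C(1+n\theta^{4d})$. If $d<h$, then $\theta^{4d}\le C(\log^4n/D)^{1/\alpha}$. If $d=h$, then $n\theta^{4d}<1$. If no such $d$ exists, use $\Gamma_D(P)\le n\log2$. Proposition 4 gives the bound in each case.

### F.2 Lower Bound

Let $d$ be the least integer with $b^d\ge2D$, and put $y=n\theta^{4d}\ge c\,nD^{-1/\alpha}$. We may assume that $y$ exceeds a large constant, which implies $d<h$. We show that every $\nu\in\mathcal Q_D$ has an event $A_\nu$ with
$$
\nu(A_\nu)\ge1-e^{-cy},\qquad P(A_\nu)\le2e^{-cy}.\tag{10}
$$
For a mixture $Q$ of $2^s$ decoders, the union of their events gives $\mathrm{TV}(P,Q)\ge1-(1+2^{s+1})e^{-cy}$. Error at most $1/2$ then forces $s\ge cy-C$.

*The statistic.* Follow the decoder along a string $x$. In each round and each subtree of height $d$, group the leaves of the batch into pairs, leaving at most one unpaired. Inspect the pairs one after another, leaf by leaf, and then inspect the unpaired leaves. At most $Dn/b^d\le n/2$ leaves are unpaired in total, so there are at least $n/4$ pairs.

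For a pair $(i,j)$, let $\hat m_i$ be the mean of the decoder's law for $i$. Let $m_j$ and $c_{ij}$ be the mean of $X_j$ and the covariance of $X_i,X_j$ under $P$, given all leaves inspected before the pair. Put
$$
M=\sum_{(i,j)}(x_i-\hat m_i)(x_j-m_j).
$$
Under $\nu$, the partial sums of $M$ form a martingale, because $X_i$ and $X_j$ are conditionally independent. Under $P$, the partial sums of $M-\sum c_{ij}$ form a martingale. Each has at most $n/2$ increments, bounded by $5$.

*Covariances.* Given the inspected leaves, the path from $i$ to $j$ is the original Markov chain tilted by $\exp(\sum_uf_uZ_u)$, where $u$ ranges over the interior nodes. Let the path have $L\le2d$ edges, and let $\mathcal Z\le\exp(\sum_u|f_u|)$ be the normalizing constant of the tilt. The joint law of $(X_i,X_j)$ is $1/(2\mathcal Z)$ times a product of $L$ transition matrices of determinant $\theta$ and diagonal matrices of determinant $1$. The covariance of two signs is four times the determinant of their joint law. Hence
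$$
c_{ij}=\theta^L/\mathcal Z^2\ge\theta^{2d}\exp\Big(-2\sum_u|f_u|\Big)>0.\tag{11}
$$
Let $\mu_v$ be the conditional mean of $Z_v$ given the inspected leaves below $v$, with their positions treated as fixed. Each neighbor of $u$ off the path contributes at most $\operatorname{artanh}\theta$ to $|f_u|$. A child $v$ off the path contributes $|\operatorname{artanh}(\theta\mu_v)|\le C|\mu_v|$.

*Pinned nodes.* Call a node $v$ of height $k$ *pinned* if $\mu_v^2\ge\beta^k$ at some time during the inspection. Wen et al. (2026b) bound the expected number of such nodes. The union bound over plans needs an exponential tail. We claim that every set $B$ of nodes of height $k<d$ satisfies
$$
P(\text{all nodes of }B\text{ are pinned})\le(4\beta^k)^{|B|}.\tag{12}
$$
Let $\widetilde P$ be the model in which the spins of $B$ are uniform and independent of their parents. Then $P\le2^{|B|}\widetilde P$. Under $\widetilde P$, let $R_v$ be the conditional expectation of the final value of $\mu_v^2$, given the inspected leaves. It is a nonnegative martingale, it dominates $\mu_v^2$, and it starts at no more than $2\beta^{2k}$ by (T1). Stop it when it first reaches $\beta^k$.

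The martingale $R_v$ changes only when a leaf below $v$ is inspected, and the past determines the next leaf. So the product of the stopped martingales over $v\in B$ is a martingale. Markov's inequality bounds the $\widetilde P$-probability that all of $B$ is pinned by $(2\beta^k)^{|B|}$. This proves (12).

Choose $k_0$ with $4e^2\beta^{k_0/2}\le1$ and $b\sum_{k\ge k_0}\beta^{k/2}\le1/8$. For $k_0\le k<d$, put $r_k=\lceil\beta^{k/2}nb^{-k}\rceil$. By (12), at least $r_k$ nodes of height $k$ are pinned with probability at most
$$
\binom{nb^{-k}}{r_k}(4\beta^k)^{r_k}\le(4e\beta^{k/2})^{r_k}\le e^{-r_k}.
$$
Since $\theta^4\le\beta^{1/2}/b\le1/2$, we have $r_k\ge2^{d-k}y$. So with probability at least $1-e^{-y}$, none of these events occurs.

In that case, at most $n/8$ leaves lie below the parent of a pinned node of height in $[k_0,d)$. At least $n/8$ pairs contain no such leaf. For each of them, $\sum_u|f_u|\le C(k_0+1)+C\sum_k\beta^{k/2}\le C$. By (11),
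$$
\sum_{(i,j)}c_{ij}\ge2c_1n\theta^{2d}
$$
for some constant $c_1>0$.

Take $A_\nu=\{M<c_1n\theta^{2d}\}$. Azuma's inequality for the two martingales gives (10), because $(n\theta^{2d})^2/n=y$. ∎
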